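\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\N}{\mathcal N}
\newcommand{\Z}{\mathbb Z}

\title[Worst-Case Thresholds on Irregular Grids]{Worst-Case Sparsity Thresholds of Discrete Tomography on Irregular Grids: Limits and Gains of Perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how many particles can be recovered, whatever their positions, from a fixed number $\ell\ge D+1$ of lattice projections in general position. The admissible positions are $n$ freely chosen cells of a $D$-dimensional volume of side $d$. We show that (i) no choice of cells and positive weights guarantees more than $O((d^D/n)^{D-1})$ particles, and (ii) up to logarithmic factors in both the bound and the range, this value is attained for $d^{D-1}\le n\le d^{D-1/(\ell-1)}$ by a randomly thinned grid with almost any perturbation of the matrix entries. Perturbation yields a polynomial gain. For three cameras in the plane and $d\le n\le d^{3/2}$, the optimal guarantee is $d^3/n^2$ without it and $d^2/n$ with it, again up to logarithms. For four cameras in space and $n$ a large multiple of $d^{11/4}$, it is $O(\log d)$ without and at least $d^{1/4-o(1)}$ with perturbation. With sufficiently many cameras, the unperturbed matrix is an expander that attains (i) up to logarithms for $d^{D-1}\le n\le d^{D-O(1/\ell)}$.
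\end{abstract}

\maketitle

\section{Introduction}

In tomographic particle image velocimetry, a few cameras record line sums of a sparse image. This leads to a system
\begin{equation}\label{eq:system}
Ax=b,\qquad x\ge0,
\end{equation}
in which every column of $A$ has one nonzero entry for each of the $\ell$ cameras. Petra, Schn\"orr and Schr\"oder \cite{PSS} study when \eqref{eq:system} has only one solution, for three cameras around a hexagon and for four cameras around a cube. They state deterministic criteria in terms of expansion and of the dimensions of reduced systems, and evaluate them for random particles. Their experiments show that a slight perturbation of the nonzero entries of $A$ improves recovery, and they suggest irregular grids as a way to realize it.

We investigate how far deterministic guarantees of this kind can be taken. On the full grid they cover only a bounded number of particles, because a block of bounded size already has more cells than rays. We therefore keep the cameras and their resolution $d$, but allow the grid to be any set of $n$ cells. The grid and the weights are fixed first. The question is then: \emph{what is the largest $k$ such that every nonnegative $k$-sparse vector on the grid is recovered, and how much of this is due to perturbation?}

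Write $k_0(n)$ for the answer with unit weights and $\tilde k(n)$ for the answer with arbitrary positive weights. Our main result, Theorem \ref{thm:main}, concerns $\ell\ge D+1$ fixed lattice directions in general position in dimension $D$. It states that
\begin{equation}\label{eq:summary}
\tilde k(n)\approx\Big(\frac{d^D}{n}\Big)^{D-1}\qquad\text{for}\qquad d^{D-1}\le n\le d^{D-1/(\ell-1)}.
\end{equation}
Here and in the following table, powers of $\log d$ are suppressed in the values and in the ranges. For the two geometries of \cite{PSS}, Sections \ref{sec:three} and \ref{sec:four} give:
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}\hline
geometry & grid size & $k_0(n)$ & $\tilde k(n)$\\\hline
hexagon, 3 cameras & $d\le n\le d^{3/2}$ & $d^3/n^2$ & $d^2/n$\\
cube, 4 cameras & $d^2\le n\le d^{8/3}$ & not determined & $(d^3/n)^2$\\
cube, 4 cameras & $d^{11/4}\le n\le d^{14/5}$ & $1$ & at least $d^{14}/n^5$\\\hline
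\end{tabular}
\end{center}
Thus in both geometries an arbitrarily small perturbation can raise the best possible guarantee from a power of $\log d$ to a power of $d$. Section \ref{sec:many} shows that a large constant number of cameras can replace the perturbation. All grids are obtained by random sampling, and all statements concern noiseless data.

\subsection{Related Work}
Expander graphs yield worst-case guarantees for sparse recovery \cite{BGIKS,WXT}. Khajehnejad et al.\ \cite{KDXH} showed that Hall's condition suffices once the entries are perturbed, and this idea was brought to tomography in \cite{PS,PSS}. It is the content of our Lemma \ref{lem:basic}(b),(c). The random graphs used in compressed sensing assign rows to columns independently. In tomography, two rays through a cell determine all the others, so the usual union bound is not available.

The closest result known to us is due to Dotterrer, Guth and Kahle \cite{DGK}. They consider $2$-complexes with $d$ vertices and $n=d^{2+\alpha}$ triangles, $0<\alpha<1/2$, and show that the smallest $2$-cycle can have size $(d^3/n)^2d^{-o(1)}$ and always has size $O((d^3/n)^2)$. The tripartite version of their problem is unperturbed tomography with three orthogonal cameras. For $\alpha>1/2$, bounded cycles are unavoidable by the suspension argument of S\'os, Erd\H os and Brown \cite{SEB}. We adapt that argument in Propositions \ref{prop:dense} and \ref{prop:cube0}. Our averaging bound and our use of sampling and deletion follow the pattern of \cite{DGK}.

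The new ingredient is a count of the minimal sets with as many cells as rays (Proposition \ref{prop:count}). It remains effective where short dependencies of the unperturbed matrix cannot be avoided. The idea of describing a set through a small sample of it goes back to Kleitman and Winston \cite{KW}.

Short dependencies \emph{modulo $2$} are the subject of the hypergraph Moore bound; see \cite{GKM,HKMMS} and the recent papers \cite{BKNPW,SH}. We need dependencies over the reals, and obtain them in Proposition \ref{prop:hexupper} from a signed version of the walk counting in Kikuchi graphs of \cite{HKMMS}.

\subsection{Notation}
We fix $D\ge2$ and directions $u_1,\dots,u_\ell\in\Z^D$, $\ell\ge D+1$, any $D$ of which are linearly independent. The set of \emph{cells} $\Omega\subset\Z^D$ lies in a translate of $\{1,\dots,d\}^D$ and satisfies $|\Omega|\ge d^D/2$. A \emph{ray} is a line through a cell in one of the $\ell$ directions. The set of all rays is $R$, and $\N(X)$ is the set of rays that meet $X\subseteq\Omega$. A ray contains at most $d$ cells, and two rays share at most one.

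We put $\lambda=\ln d$ and assume that $d$ is large. The positive constants $c,C$ may change from line to line. They depend only on the directions, and on $\delta$ or $\varepsilon$ where these occur.

\section{Projection Matrices on Irregular Grids}

\subsection{Preliminaries}

\begin{definition}
A \emph{grid} is a nonempty set $S\subseteq\Omega$. Its projection matrix $A_S\in\{0,1\}^{R\times S}$ records the incidences of rays and cells. A \emph{weighting} $\tilde A$ of $A_S$ replaces the ones by arbitrary positive numbers. Let $\kappa(\tilde A)$ be the largest $k\le|S|$ such that every $x^*\ge0$ with at most $k$ nonzero entries is the only nonnegative solution of $\tilde Ax=\tilde Ax^*$. We set
\[
k_0(n)=\max_{|S|=n}\kappa(A_S),\qquad \tilde k(n)=\max_{|S|=n}\ \max_{\tilde A}\ \kappa(\tilde A).
\]
\end{definition}

Rescaling columns does not change $\kappa$. A bound valid for Lebesgue-almost every weighting therefore holds with probability one for the random, column-normalized perturbations of \cite{PSS}, however small they are.

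\begin{lemma}\label{lem:basic}
Let $\tilde A$ be a weighting of $A_S$, and let $0<s_0\le|S|$.
\begin{enumerate}
\item[(a)] If some $s$ columns of $\tilde A$ are linearly dependent, then $\kappa(\tilde A)<s$.
\item[(b)] If every set of at most $s_0$ columns is linearly independent, then $\kappa(\tilde A)\ge s_0/(3\ell)$.
\item[(c)] If $|\N(X)|\ge|X|$ for all $X\subseteq S$ with $|X|\le s_0$, then almost every weighting satisfies the hypothesis of (b).
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The positive and negative parts of a null vector have the same projections.

(b) Every nonnegative solution is supported on the set $S_b$ of cells all of whose rays have nonzero measurement. If $x^*$ has one nonzero entry, then $|S_b|=1$. Hence $\kappa\ge1$, which settles the case $s_0\le3\ell$. Otherwise let $k=\lfloor(s_0-1)/\ell\rfloor\ge s_0/(3\ell)$ and let $x^*$ be $k$-sparse. The columns in $S_b$ lie in a space of dimension at most $\ell k\le s_0-1$. So there are at most $\ell k$ of them, and they are independent.

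(c) By Hall's theorem, each such $X$ can be matched into $\N(X)$. The corresponding minor is a nonzero polynomial in the weights.
\end{proof}

A lattice cube of side $\xi$ is met by at most $C_1\xi^{D-1}$ rays, where $C_1=\sum_i\|u_i\|_1$. Indeed, a ray of direction $u_i$ that meets it contains a lattice point $a$ of the cube with $a-u_i$ outside. In particular, $|R|\le C_1d^{D-1}$.

\begin{lemma}\label{lem:shift}
Let $|S|\ge2C_1d^{D-1}$. For each $i$ there is a lattice vector $h\ne0$ parallel to $u_i$ with $|S\cap(S-h)|\ge c|S|^2/d^D$.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, at least $|S|^2/|R|-|S|\ge|S|^2/(2|R|)$ ordered pairs of distinct cells of $S$ share a ray of direction $u_i$. Their differences take at most $2d$ values.
\end{proof}

\subsection{A Limit for All Grids and Weights}

\begin{proposition}\label{prop:limit}
For all $1\le n\le|\Omega|$ we have $\tilde k(n)\le C(d^D/n)^{D-1}$.
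\end{proposition}

\begin{proof}
Let $\xi=\lfloor2^DC_1d^D/n\rfloor+1$. If $\xi>d$, then $n\le Cd^{D-1}$ and the bound follows from $\tilde k(n)\le n$. Otherwise, cover $\Omega$ by at most $(2d/\xi)^D$ cubes of side $\xi$. One of them contains more than $C_1\xi^{D-1}$ cells of the grid. Any $C_1\xi^{D-1}+1$ of these give dependent columns for every weighting, and Lemma \ref{lem:basic}(a) applies.
\end{proof}

\subsection{Rays with Many Ghost Particles}

The next two lemmas describe the cells at which several rays of a given set meet. Such cells are the possible positions of ghost particles.

\begin{lemma}\label{lem:LW}
Let $Q\subseteq R$ and $2\le j\le D$. At most $2^\ell|Q|^{j/(j-1)}$ cells lie on $j$ or more rays of $Q$.
\end{lemma}

\begin{proof}
Fix $j$ directions and a coset $F$ of their span, and let $q_F$ be the number of rays of $Q$ in $F$ with these directions. By the Loomis--Whitney inequality \cite{LW}, a finite set $P\subset F$ satisfies $|P|^{j-1}\le\prod_{i=1}^j|\pi_iP|$, where the $\pi_i$ project along the $j$ directions. Hence at most $q_F^{j/(j-1)}$ cells of $F$ lie on a ray of $Q$ in each of them. Sum over $F$ and over the choices of directions.
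\end{proof}

For $r\in Q$, let $\deg_Q(r)$ be the number of cells on $r$ that lie on at least $D+1$ rays of $Q$. We call $r$ \emph{heavy} if
\[
\deg_Q(r)\ge K:=8(D+1)\lambda^{D+1}.
\]
For $T\subseteq R$ and any $r\in R$, let $w_T(r)$ be the number of cells on $r$ that lie on at least $D$ rays of $T$.

\begin{lemma}\label{lem:sample}
Every $Q\subseteq R$ has a subset $T$, called its \emph{sample}, such that $|T|\le2|Q|/\lambda$ and
\begin{equation}\label{eq:sample}
w_T(r)\ge\frac{\deg_Q(r)}{2\lambda^D}\qquad\text{for all heavy } r\in Q.
\end{equation}
\end{lemma}

\begin{proof}
Put each ray of $Q$ into $T$ independently with probability $1/\lambda$. Let $r$ be heavy. At each cell counted by $\deg_Q(r)$ choose $D$ rays of $Q\setminus\{r\}$. These $D$-sets are pairwise disjoint. The number of them contained in $T$ is thus binomial with mean $\mu=\deg_Q(r)/\lambda^D$, and it is at most $w_T(r)$. By Chernoff's bound it is below $\mu/2$ with probability at most $e^{-\mu/8}\le d^{-D-1}$. So \eqref{eq:sample} holds with probability $1-o(1)$. By Markov's inequality, the size bound holds with probability at least $1/2$.
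\end{proof}

We will apply this with $|Q|\le\ell s$ and $s\le L^{D-1}$, for a parameter $L\ge1$. There are then at most $(|R|+1)^{2\ell s/\lambda}\le e^{Cs}$ possible samples, and Lemma \ref{lem:LW} gives
\begin{equation}\label{eq:wsum}
\sum_{r\in R}w_T(r)\le\ell2^\ell(\ell s)^{D/(D-1)}\le CsL.
\end{equation}
Our counts encode objects as subsets of a finite alphabet $Z$ whose letters have masses $\omega(z)\ge0$. The mass of a code $Z'\subseteq Z$ is $\omega(Z')=\prod_{z\in Z'}\omega(z)$, so that
\begin{equation}\label{eq:codes}
\sum_{Z'\subseteq Z}\omega(Z')=\prod_{z\in Z}(1+\omega(z))\le\exp\sum_{z\in Z}\omega(z).
\end{equation}

\subsection{The Number of Critical Sets}

\begin{definition}
A set $X\subseteq\Omega$ is \emph{critical} if it is inclusion-minimal among the nonempty sets with $|\N(X)|\le|X|$.
\end{definition}

\begin{lemma}\label{lem:critical}
Let $X$ be critical.
\begin{enumerate}
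\item[(a)] There is a bijection $\varphi\colon\N(X)\to X$ with $\varphi(r)\in r$ for all $r$.
\item[(b)] If $\emptyset\ne Y\subsetneq X$, then fewer than $|Y|$ rays meet $Y$ but not $X\setminus Y$, and some ray meets both sets.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $|X|\ge\ell$, and $|\N(Y)|>|Y|$ for every nonempty proper subset $Y$. Taking $|Y|=|X|-1$ gives $|\N(X)|=|X|$, and Hall's theorem gives (a). Part (b) follows from
\[
|\N(X)|-|\N(X\setminus Y)|<|Y|<|\N(Y)|.\qedhere
\]
\end{proof}

We count critical sets by choosing first their rays and then the map $\varphi$. A heavy ray leaves many choices for $\varphi(r)$. By \eqref{eq:sample}, however, it is easier to identify from the sample by about the same factor, and the two effects cancel.

\begin{proposition}\label{prop:count}
Let $d^{1/(\ell-1)}\le L\le d$, $s\le L^{D-1}$ and $a_0\in\Omega$. The number of critical sets of size $s$ that contain $a_0$ is at most
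\begin{equation}\label{eq:count}
(C\lambda^{D+1})^sL^{s-2}.
\end{equation}
\end{proposition}

\begin{proof}
Let $Q$ be the ray set of such a critical set, so $|Q|=s$. Let $U$ be its set of heavy rays and $T$ its sample. At the cost of a factor $e^{Cs}$ we regard $T$ as fixed.

\emph{Step 1: cells from rays.} A critical set $X$ with $\N(X)=Q$ is the image of $\varphi$, and $\varphi(r)$ is one of the cells counted by $\deg_Q(r)$. Since $2\lambda^D\le K$, the number of such $X$ is at most
\begin{equation}\label{eq:cells}
\prod_{r\in Q}\deg_Q(r)\le K^s\prod_{r\in U}w_T(r).
\end{equation}

\emph{Step 2: a code for $Q$.} Choose one critical $X\ni a_0$ with $\N(X)=Q$, and declare the rays in $U\cup\N(\{a_0\})$ \emph{known}. Repeat the following as long as possible. Examine the first cell of $\Omega$, in a fixed order, that has not been examined and lies on exactly $j$ known rays for some $1\le j\le\ell-1$. We call $j$ its \emph{type}, and label it $(j,i)$ if it is the $i$-th examined cell of this type. If it belongs to $X$, \emph{accept} it and declare its other $\ell-j$ rays known.

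Only rays of $Q$ become known, and in the end all of them are. To see this, let $Y\ni a_0$ consist of the cells of $X$ whose rays are all known at the end. If $Y\ne X$, Lemma \ref{lem:critical}(b) gives a cell of $X\setminus Y$ on a known ray. This cell was not accepted, hence not examined, so the procedure could have continued.

The code of $Q$ consists of $U$ and the labels of the accepted cells. It allows one to repeat the procedure, and therefore determines $Q$.

\emph{Step 3: the alphabet.} At most $2^\ell sL^{\ell-j}$ cells of type $j$ are examined. For $j=1$ there are at most $sd\le sL^{\ell-1}$. For $2\le j\le D$, Lemma \ref{lem:LW} gives the bound $2^\ell sL^{(D-1)/(j-1)}$, and
\[
(j-1)(\ell-j)\ge(j-1)(D+1-j)=D-1+(j-2)(D-j)\ge D-1.
\]
For $D<j\le\ell-1$, the same lemma applied with $D$ rays gives $2^\ell sL$.

We give each ray $r\in R$ the mass $w_T(r)/L$, and each label $(j,i)$ with $i\le2^\ell sL^{\ell-j}$ the mass $L^{-(\ell-j)}$. By \eqref{eq:wsum}, the letters have total mass at most $Cs$.

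\emph{Step 4: summation.} Each ray of $Q$ contributes exactly one factor $1/L$ to the mass of the code, except for the rays through $a_0$ that are not heavy. Consequently
\begin{equation}\label{eq:mass}
\prod_{r\in U}w_T(r)=\omega(\text{code})\,L^{s-|\N(\{a_0\})\setminus U|}\le\omega(\text{code})\,e^sL^{s-2}.
\end{equation}
The inequality is clear if $U=\emptyset$. Otherwise $s\ge K\ge2\lambda$, so that $L^2\le d^2\le e^s$. Insert \eqref{eq:mass} into \eqref{eq:cells} and sum over $Q$ by \eqref{eq:codes}.
\end{proof}

\subsection{Grids That Attain the Limit}

\begin{lemma}\label{lem:delete}
Let $L=d^D/(n\lambda^{D+2})\ge d^{c}$ and $s_0\le n$. Suppose that for each $s\le s_0$, the number of critical sets of size $s$ through any cell is bounded by \eqref{eq:count}. Then there is a grid of $n$ cells on which almost every weighting has $\kappa\ge s_0/(3\ell)$.
\end{lemma}

\begin{proof}
Select each cell independently with probability $\rho=2n/|\Omega|\le4/(\lambda^{D+2}L)$. Given that a cell is selected, it belongs to a selected critical set of size at most $s_0$ with probability at most
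\[
\frac{C\lambda^{D+1}}{L}\sum_{s\ge2}(C\lambda^{D+1}L\rho)^{s-1}\le\frac12.
\]
Delete all such cells. In expectation at least $n$ cells remain. So some grid of $n$ cells contains no critical set of size at most $s_0$. Now apply Lemma \ref{lem:basic}(b),(c).
\end{proof}

\begin{theorem}\label{thm:main}
Let $d^{D-1}\le n\le d^{D-1/(\ell-1)}/\lambda^{D+2}$. Then
\[
\frac1{3\ell}\Big(\frac{d^D}{n\lambda^{D+2}}\Big)^{D-1}\le\tilde k(n)\le C\Big(\frac{d^D}{n}\Big)^{D-1}.
\]
There is a grid of $n$ cells on which almost every weighting satisfies the lower bound.
\end{theorem}

\begin{proof}
The number $L$ in Lemma \ref{lem:delete} lies between $d^{1/(\ell-1)}$ and $d$. By Proposition \ref{prop:count}, that lemma applies with $s_0=L^{D-1}\le n$. The upper bound is Proposition \ref{prop:limit}.
\end{proof}

\begin{remark}
On this grid, the reduced system of \emph{every} nonzero nonnegative vector with at most $(L^{D-1}-1)/\ell$ particles is overdetermined. This is the kind of hypothesis required in \cite[Prop.~2.4]{PSS}. In that proposition and in \cite[Conj.~2.5]{PSS}, the perturbation may depend on the vector. Here one perturbation serves for all vectors.
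\end{remark}

\section{3 Cameras -- The Hexagon}\label{sec:three}

\subsection{Geometry}
Let $d$ be odd. We write the cells of the hexagon of \cite[Sec.~3]{PSS} as the integer triples $a=(a_1,a_2,a_3)$ with $a_1+a_2+a_3=0$ and $|a_i|\le(d-1)/2$. The $d$ rays of camera $i$ are the level sets of $a_i$. Dropping $a_3$ puts us in our setting, with $D=2$, $\ell=3$ and $|\Omega|=(3d^2+1)/4$.

\subsection{Unperturbed Systems}

\begin{proposition}\label{prop:hexlower}
If $d\le n\le d^{3/2}$, then $k_0(n)\ge cd^3/n^2$.
\end{proposition}

\begin{proof}
We count the minimal dependent sets of $s\le d$ columns of $A_\Omega$. Such a set has rank $s-1$. Each of its rays contains at least two of its cells, so it has $v\le3s/2$ rays.

Number the cells. The incidence pattern is a partition of the $3s$ pairs (cell, camera) into $v$ rays. Choosing the first pair of each ray and then assigning the others shows that there are at most $\binom{3s}{v}s^{3s-v}$ patterns. Given the pattern, the $v$ ray coordinates satisfy the equations $a_1+a_2+a_3=0$. This system has rank $s-1$, so it has at most $d^{v-s+1}$ admissible solutions. Dividing by $s!\ge(s/e)^s$, we obtain at most
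\[
d\,e^s\sum_{v\le3s/2}\binom{3s}{v}s^s(d/s)^{v-s}\le d\big(22\sqrt{sd}\big)^s
\]
sets. Select cells with probability $2n/|\Omega|\le4n/d^2$, and put $s_0=d^3/(176n)^2$. The expected number of selected minimal dependent sets of size at most $s_0$ is at most $d\sum_{s\ge1}2^{-s}\le n$. Deleting a cell from each leaves at least $n$ cells in expectation. Lemma \ref{lem:basic}(b) completes the proof.
\end{proof}

\begin{proposition}\label{prop:hexupper}
If $d\lambda^2\le n\le d^{3/2}$, then $k_0(n)\le C\lambda^2d^3/n^2$.
\end{proposition}

\begin{proof}
Let $|S|=n$ and set
\[
B=4000,\qquad p=B\lambda d^2/n^2,\qquad\sigma=pd\ge1,\qquad g=\lfloor n/(2d)\rfloor.
\]
Then $g\ge2$ and $gp\le1/4$. Split the cells of $S$ on each ray of camera 3 into groups of size $g$, discarding the remainder. This yields at least $n/(2g)$ groups. The cells of a group have distinct first coordinates and distinct second coordinates.

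A \emph{state} is a pair $(I,J)$, where $I$ is a set of rays of camera 1 and $J$ is a set of rays of camera 2. A group is \emph{active} at $(I,J)$ if exactly one of its cells $a'$ has $a_1'\in I$, exactly one of its cells $a$ has $a_2\in J$, and $a\ne a'$. In this case we join $(I,J)$ to
\[
(I',J')=\big((I\setminus\{a_1'\})\cup\{a_1\},\ (J\setminus\{a_2\})\cup\{a_2'\}\big).
\]
The group is also active at $(I',J')$ and leads back to $(I,J)$. We obtain an undirected graph in which each group supplies at most one edge at each state. Edges preserve $|I|$ and $|J|$, and since $a_3=a_3'$,
\begin{equation}\label{eq:move}
(\mathbf 1_{I'}-\mathbf 1_{J'})-(\mathbf 1_I-\mathbf 1_J)=A_S(e_a-e_{a'}).
\end{equation}

Form a random state by including each ray independently with probability $p$. A given group is active with probability $g(g-1)p^2(1-p)^{2g-2}\ge g^2p^2/4$. Conditionally on this, Markov's inequality gives $|I|+|J|\le2+4\sigma\le6\sigma$ with probability at least $1/2$. Given $|I|$ and $|J|$, the state is uniform. Hence for some pair of sizes with sum at most $6\sigma$, the graph on the states of these sizes has average degree at least
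\[
\frac{n}{2g}\cdot\frac{g^2p^2}{8}\ge\frac{n^2p^2}{64d}=\frac{B\lambda\sigma}{64}.
\]
Put $t=\lceil9\lambda\sigma\rceil$. This graph has at most $d^{6\sigma}<2^t$ vertices, and it has a subgraph of minimum degree at least $B\lambda\sigma/128\ge3t$.

From a fixed vertex of the subgraph there start at least $(2t)^t$ walks of length $t$ that use $t$ different groups. Associate with each walk the sum $\zeta$ of the vectors $e_a-e_{a'}$ of its steps. The vector $\zeta$ determines the set of groups, and their order determines the walk. So there are at least $(2t)^t/t!\ge2^t$ different vectors $\zeta$. Two of them come from walks with the same endpoint. By \eqref{eq:move}, their difference is a null vector of $A_S$. It has at most $4t$ nonzero entries, and Lemma \ref{lem:basic}(a) applies.
\end{proof}

\subsection{The Gain from Perturbation}
Together with Theorem \ref{thm:main}, these two propositions determine both thresholds up to logarithmic factors.

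\begin{theorem}\label{thm:hex}
For the hexagon and $d\lambda^2\le n\le d^{3/2}/\lambda^4$,
\[
c\,\frac{d^3}{n^2}\le k_0(n)\le C\lambda^2\frac{d^3}{n^2},\qquad
\frac{c}{\lambda^4}\,\frac{d^2}{n}\le\tilde k(n)\le C\,\frac{d^2}{n}.
\]
At the upper end of this range, $k_0(n)\le C\lambda^{10}$ and $\tilde k(n)\ge c\sqrt d$.
\end{theorem}

Some restriction on $n$ is necessary in Theorem \ref{thm:main}, as the next bound shows. It falls below $d^2/n$ by a power of $d$ when $n\ge d^{5/3+\varepsilon}$.

\begin{proposition}\label{prop:dense}
Let $\varepsilon>0$. For the hexagon, large $d$ and $d^{5/3}\le n\le d^{7/4}$, we have $\tilde k(n)\le d^{7+\varepsilon}/n^4$.
\end{proposition}

\begin{proof}
We use \cite[Thm.~1.2]{JST}: for fixed $t>2$ and sufficiently large $\Delta\le N^{(t-2)/t}$, every graph with $N$ vertices and average degree at least $\Delta$ has a nonempty subgraph of average degree at least $t$ on at most $N\Delta^{-t/(t-2)}(\log\Delta)^{C(t)}$ vertices.

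Take $h$ from Lemma \ref{lem:shift}, parallel to the rays of camera 3. Choose $S'\subseteq S\cap(S-h)$ with at least half of these cells and with $S'\cap(S'+h)=\emptyset$. The cells of $S'$ are the edges of a graph on the $2d$ rays of cameras 1 and 2, of average degree at least $cn^2/d^3$. With $t$ slightly larger than $4$, we find a set $E$ of $2v+1$ edges on $v\le d^{7+\varepsilon/2}/n^4$ vertices. The $4v+2$ cells of $E\cup(E+h)$ meet at most $2v$ rays of the first two cameras and at most $2v+1$ rays of the third. Their columns are dependent for every weighting.
\end{proof}

\section{4 Cameras -- The Cube}\label{sec:four}

\subsection{Geometry}
In this section $D=3$ and $\ell=4$. This includes the directions $(\pm1,0,1)$ and $(0,\pm1,1)$ of \cite[Sec.~4]{PSS}, any three of which are independent. Theorem \ref{thm:main} gives $\tilde k(n)\approx(d^3/n)^2$ for $d^2\le n\le d^{8/3}/\lambda^5$. We now consider denser grids.

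A \emph{camera plane} is an affine plane parallel to two of the directions. It contains no rays of the other two directions. Every ray lies in three camera planes, and every cell lies in six.

\subsection{Unperturbed Systems}

\begin{proposition}\label{prop:cube0}
If $Cd^{11/4}\le n\le|\Omega|$ with $C$ large enough, then $k_0(n)=O(\lambda)$.
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:shift} twice, to obtain $S_1=S\cap(S-h)$ with $h\parallel u_4$ and $S_2=S_1\cap(S_1-h')$ with $h'\parallel u_3$. Then $|S_2|\ge cn^4/d^9\ge2|R|$. View $S_2$ as the edge set of a bipartite graph on the rays of cameras 1 and 2. It has a subgraph of minimum degree at least $3$, and hence a cycle of length $O(\lambda)$. Alternating signs along the cycle give a function $z\ne0$ on $\Z^3$ with zero line sums in the directions $u_1,u_2$.

Put $z_1=z-z(\cdot-h')$ and $z_2=z_1-z_1(\cdot-h)$. Then $z_2$ is supported on $O(\lambda)$ cells of $S$ and has zero line sums in all four directions. It is nonzero, because a nonzero function of finite support is not periodic.
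\end{proof}

\subsection{Perturbed Systems}

\begin{lemma}\label{lem:planes}
A camera plane that meets a critical set $X$ contains at least five rays of $\N(X)$.
\end{lemma}

\begin{proof}
Let $Y$ be the part of $X$ in the plane. By Lemma \ref{lem:critical}(b) for a single cell, every ray through a cell of $X$ contains another cell of $X$. Thus $Y\ne X$. Let $v,v'$ be the numbers of rays of $\N(X)$ in the plane in its two directions. These rays miss $X\setminus Y$, so the same lemma gives $v+v'<|Y|\le vv'$. This forces $v+v'\ge5$.
\end{proof}

\begin{theorem}\label{thm:cube}
Let $d^{8/3}/\lambda^5\le n\le d^{14/5}/\lambda^5$. There is a grid of $n$ cells on which almost every weighting satisfies
\[
\kappa(\tilde A)\ge\frac{d^{14}}{12\,n^5\lambda^{25}}.
\]
In particular, if $n$ is a large constant multiple of $d^{11/4}$, then $k_0(n)=O(\lambda)$ and $\tilde k(n)\ge cd^{1/4}/\lambda^{25}$.
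\end{theorem}

\begin{proof}
Put $L=d^3/(n\lambda^5)$ and $M=(L^5/d)^{1/2}$. Then $L\ge d^{1/5}$ and $1\le M\le L\le d^{1/3}$. By Lemma \ref{lem:delete}, it suffices to prove \eqref{eq:count} for $s\le M^2$.

We repeat the proof of Proposition \ref{prop:count} with $M$ in place of $L$. The lower bound on $L$ was used there only for cells of type 1. We split this type in two and number the two parts separately. Consider a cell that lies on exactly one known ray when it is examined. Three camera planes through the cell are transversal to this ray. Call the cell \emph{anchored} if one of them contains a known ray, and \emph{free} otherwise.

An anchored cell is the intersection of a ray of $Q$ with a transversal camera plane through a ray of $Q$. There are at most $3s^2\le3sM^3$ such cells, and their labels keep the mass $M^{-3}$. There are at most $sd$ free cells, and their labels get the mass $1/d$. The total mass is still at most $Cs$. If $f$ free cells are accepted, \eqref{eq:mass} becomes
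\[
\prod_{r\in U}w_T(r)\le\omega(\text{code})\,e^sM^{s-2}(d/M^3)^f.
\]

The three transversal planes of an accepted free cell contain no known ray before its acceptance, and each contains one afterwards. So these $3f$ planes are distinct from each other and from the six planes through $a_0$. All of them meet $X$. Counting incidences with the $s$ rays of $Q$, Lemma \ref{lem:planes} gives $5(3f+6)\le3s$. Thus $f\le(s-2)/5$, and
\[
M^{s-2}(d/M^3)^f\le(M^2d)^{(s-2)/5}=L^{s-2}.
\]
Summation as before proves \eqref{eq:count}.
\end{proof}

\section{Many Cameras -- Expansion without Perturbation}\label{sec:many}

As in \cite[Def.~2.1]{PSS}, a grid $S$ is a \emph{$(\nu,\delta)$-expander} if $|\N(X)|\ge\delta\ell|X|$ for all $X\subseteq S$ with $|X|\le\nu$.

\begin{theorem}\label{thm:expander}
Let $0<\delta<1$ and $(1-\delta)\ell\ge(D+1)^2$, and put $\theta=D(D+1)/((1-\delta)\ell)$. For $d^{D-1}\le n\le d^{D-\theta}/\lambda^{D+3}$, there is a grid of $n$ cells that is a $(\nu,\delta)$-expander with
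\[
\nu=\Big(\frac{d^D}{n\lambda^{D+3}}\Big)^{D-1}.
\]
If $\delta>1/2$, then $\kappa\ge\nu/(3\ell)$ for every weighting of this grid, including unit weights.
\end{theorem}

\begin{proof}
Let $L=d^D/(n\lambda^{D+3})\ge d^\theta$. We count the inclusion-minimal sets $X$ with $|\N(X)|<\delta\ell|X|$ and $|X|=s\le\nu=L^{D-1}$. Let $Q=\N(X)$, and fix the sample $T$ of $Q$ at the cost of a factor $e^{Cs}$.

For $a\in X$, let $\deg(a)\ge1$ be the $(D+1)$-th largest of the numbers $\deg_Q(r)$ with $r\ni a$, and let $g(a)=\min\{\deg(a),L\}$. Call $a$ \emph{heavy} if $\deg(a)\ge K$, and \emph{light} otherwise. At each heavy cell choose $D+1$ \emph{leading} rays with $\deg_Q(r)\ge\deg(a)$.

\emph{Step 1: a random order.} By minimality, fewer than $\delta\ell$ rays meet $X$ only in $a$. Hence $a$ has $t=\lceil(1-\delta)\ell\rceil$ \emph{partners} in $X\setminus\{a\}$ that lie on $t$ different rays through $a$. Order $X$ uniformly at random, and call $a$ \emph{early} if at most $D$ of its partners precede it. This has probability $q=(D+1)/(t+1)$, and
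\begin{equation}\label{eq:q}
(D+1)q\le1,\qquad Dq\le\theta.
\end{equation}
Let $E$ be the set of early light cells, and $U$ the set of leading rays of early heavy cells.

\emph{Step 2: a code for $X$.} Declare the rays in $U\cup\N(E)$ known. Append a cell of $\Omega$ to a list as soon as it lies on at least $D+1$ known rays. Examine the listed cells in turn, and whenever one belongs to $X$, declare all its rays known. Number the rays as they become known, and break all ties by fixed orders. The early cells are listed at the start. By induction along the random order, every cell of $X$ is eventually listed.

An examined cell has a \emph{global label}, namely its position in the list. This is at most $CsL$ by Lemma \ref{lem:LW}. It also has a \emph{local label} $(i,j)$ whenever it is the $j$-th listed cell on the $i$-th known ray. Here $i\le\ell s$ and $j\le d$. When $a\in X$ is examined, at least $D+1$ of its rays are known, and one of these has $\deg_Q(r)\le\deg(a)$. So $a$ has at that time a local label with $j\le\deg(a)$. We record this label if $\deg(a)\le L$, and the global label otherwise.

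A label refers to at most one cell, and can be checked when that cell is examined. Therefore $E$, $U$ and the recorded labels allow one to repeat the procedure, and they determine $X$.

\emph{Step 3: masses.} Give cells the mass $d^{-D}$, rays the mass $\min\{1,w_T(r)/L\}$, global labels the mass $1/L$, and local labels $(i,j)$ the mass $1/(j\lambda)$. By \eqref{eq:wsum}, the total is at most $Cs$. By \eqref{eq:sample}, the code has mass at least $\prod_{a\in X}1/\gamma(a)$, where
\[
\gamma(a)=\lambda g(a)\cdot
\begin{cases}
1&\text{if $a$ is not early},\\
d^D&\text{if $a$ is early and light},\\
(2\lambda^DL/g(a))^{D+1}&\text{if $a$ is early and heavy}.
\end{cases}
\]
A ray may be leading for several cells. This does no harm, because its mass is at most $1$.

By \eqref{eq:q}, the expectation of $\ln\gamma(a)$ is at most $\ln(\lambda Kd^\theta)$ for a light cell and at most $\ln(2\lambda^{D+1}L)$ for a heavy cell. Both are at most $\ln(\lambda KL)$. So for some order the code has mass at least $(\lambda KL)^{-s}$. By \eqref{eq:codes}, there are at most $(C\lambda^{D+2}L)^s$ sets $X$.

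\emph{Step 4: the grid.} Select cells independently with probability $2n/|\Omega|\le4/(\lambda^{D+3}L)$. The expected number of selected sets $X$ is at most $\sum_{s\ge1}(C/\lambda)^s=o(1)$, and with probability $1-o(1)$ at least $n$ cells are selected. This gives the expander.

If $\delta>1/2$, every nonempty set of at most $\nu$ cells of the grid has a ray that meets it exactly once. So no null vector has such a support, and Lemma \ref{lem:basic}(b) applies.
\end{proof}

\begin{remark}
For $\delta>5/6$, the guarantee extends to vectors that are only approximately sparse. By \cite{BGIKS}, if $k\le\nu/2$, then every minimizer $\hat x$ of $\|x\|_1$ subject to $A_Sx=A_Sx^*$ satisfies $\|\hat x-x^*\|_1\le C\min_{\|x\|_0\le k}\|x-x^*\|_1$.
\end{remark}

\section{Conclusion}

With a fixed set of cameras, a grid of $n$ cells admits a worst-case guarantee for at most $O((d^D/n)^{D-1})$ particles. In the range \eqref{eq:summary}, random thinning and a generic perturbation reach this limit up to logarithmic factors. For three cameras in the plane and four in space, there are grid sizes at which no unperturbed system comes within a power of $d$ of the perturbed guarantee. The benefit of perturbation observed for random particles in \cite{PSS} thus has a worst-case counterpart that changes the exponent.

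We have not determined the largest $n$ at which the limit is attained. For the hexagon, our results give attainment up to the exponent $3/2$ and exclude it for exponents in $(5/3,7/4]$. Explicit grids, and bounds on the conditioning of the perturbed systems with three or four cameras, also remain open.

\end{document}
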